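# A Sparsity Trade-off for Universal Regular Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontorovich's universal kernel separates the regular languages by combining a list of all strings with a list of all automata. We prove that, for polynomially bounded weights, this method is optimal up to a polynomial. In particular, polynomially many features per string force doubly exponentially many weights per language, and the same holds with the roles exchanged. For unrestricted real weights we obtain this last conclusion only when the polynomial has degree less than one.

## 1 Background

Kontorovich, Cortes and Mohri [14] proposed learning a language by mapping strings into a feature space and fitting a hyperplane there. Kontorovich [13] then showed that one embedding serves all regular languages, with both the feature vectors and the hyperplanes of finite support. The approach was developed further by Kontorovich and Nadler [15].

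The supports in [13] are finite but very large. A string of length $\ell$ activates $2^{\Theta(\ell\log\ell)}$ features, and the hyperplane of an $n$-state language has up to $2^{\Theta(n)}$ nonzero weights. The reason is that the construction splices together two trivial embeddings. Short strings are memorized one at a time, while long strings are run through every small automaton. Since this uses nothing about automata except countability, one might expect a much sparser embedding to exist.

The usual lower bounds for embeddings [4, 7] do not settle the matter. They concern dimension and margin, and the trivial embeddings already bound the dimension and the inverse squared margin by a constant times the *smaller* of two numbers: the number of strings and the number of languages. Here we need bounds close to the *larger* one.

The closest result on automata that we know is due to Giapitzakis, Fountoulakis, Nichani and Lee [8]. They construct $n!$ nearly uncorrelated $n$-state semiautomata, using order $n^3\log n$ letters and strings of length of order $n^2\log n$. Sparse factorizations are also studied as depth-two linear circuits [1], with lower bounds for bounded coefficients [17] and, recently, for Kronecker powers [20]. Those bounds prescribe the entries of a matrix, whereas a hyperplane prescribes only their signs.

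In this paper we show that the splice is essentially unavoidable. Unless its weights are large, an embedding needs a fixed power of the number of languages as features, or a fixed power of the number of strings as weights. For the larger of the two numbers, the exponent can be taken arbitrarily close to 1. This holds over every alphabet with at least two letters, for lengths from $O(\log n)$ up to $n^{\Omega(n)}$.

## 2 Sparse linear separation

Fix an alphabet $\Sigma$ with $k\ge2$ letters. Logarithms are to base 2, and constants may depend on $k$ unless they are called absolute. Let $\mathcal R_n$ be the set of languages accepted by DFAs with at most $n$ states. Its size is [6]
$$N(n)=n^{(k-1+o(1))n}.$$

A *separation* consists of a map $\phi:\Sigma^*\to[-1,1]^{\mathbb N}$ and a vector $w_L\in\mathbb R^{\mathbb N}$ for each regular language $L$. All the vectors $\phi(x)$ and $w_L$ have finite support, and
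$$\langle w_L,\phi(x)\rangle\ge1\ \text{ if }x\in L,\qquad \langle w_L,\phi(x)\rangle\le0\ \text{ if }x\notin L.\tag{1}$$
With binary features, as in [13], each hyperplane takes finitely many values, so the gap in (1) is only a normalization. We measure a separation by
$$s(\ell)=\max_{|x|\le\ell}\|\phi(x)\|_0,\qquad t(n)=\max_{L\in\mathcal R_n}\|w_L\|_0,\qquad W(n)=\max_{L\in\mathcal R_n}\|w_L\|_\infty .$$
For binary features, $s(\ell)$ is the largest diagonal value $K(x,x)$ of the kernel on strings of length at most $\ell$.

The proof of [13, Theorem 3.1] gives a *canonical* separation for every nondecreasing unbounded function $g:\mathbb N\to\mathbb N$, which we call a *schedule*. Each string $u$ has a feature $\mathbf 1\{x=u\}$. Each language $L$ whose minimal DFA has $n$ states has a feature $\mathbf 1\{x\in L,\ |x|\ge g(n)\}$. The vector $w_L$ puts weight 1 on the feature of $L$ and on the features of the strings of $L$ shorter than $g(n)$. Thus $W=1$ and
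$$s_g(\ell)\le 1+N\big(\max\{n:g(n)\le\ell\}\big),\qquad t_g(n)\le k^{g(n)}.\tag{2}$$
Up to repeated features, the universal regular kernel is the case $g(n)=n$.

Changing the schedule trades $s$ against $t$. The question is whether any other separation achieves a substantially better trade.

## 3 The canonical trade-off is optimal

**Theorem 3.1.** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $n$. Suppose that (1) holds for all $L\in\mathcal R_n$ and $|x|\le\ell$, and write $s=s(\ell)$, $t=t(n)$, $W=W(n)$.*

*(a) If $c^{-1}\log n\le\ell\le n\log n$, then $Ws\ge N(n)^{1-\eta}$ or $Wt\ge2^{c\ell}$.*

*(b) If $n\log n\le\ell\le n^{cn}$, then $Ws\ge n^{cn}$ or $Wt\ge k^{(1-\eta)\ell}$.*

We deduce this from a discrepancy bound. Put $f(L,x)=1$ if $x\in L$, and $f(L,x)=-1$ otherwise. Let $x$ be a random string and $L$ an independent random language. Call the pair *$(\delta,\epsilon)$-hard* if, for all functions $u,v$ with values in $[-1,1]$,
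$$\big|\mathbf E\,u(x)v(L)f(L,x)\big|\le\delta\,\mathbf E|u(x)|+\epsilon\,\mathbf E|v(L)|.\tag{3}$$
Either of the following conditions implies (3):
$$\mathbf P_L\big\{|\mathbf E_x\,u(x)f(L,x)|>\epsilon\big\}\le\delta\quad\text{for every }u,\tag{4}$$
$$\mathbf P_x\big\{|\mathbf E_L\,v(L)f(L,x)|>\delta\big\}\le\epsilon\quad\text{for every }v.\tag{5}$$
Under (4), the exceptional languages contribute at most $\delta\,\mathbf E|u|$ to the left side of (3), and the others at most $\epsilon\,\mathbf E|v|$. Condition (5) is symmetric.

**Theorem 3.2.** *For every $\eta>0$ there is $c>0$ such that, for all large $n$, there is a $(\delta,\epsilon)$-hard pair with $L\in\mathcal R_n$ and $|x|\le\ell$ in each of these cases:*

*(a) $c^{-1}\log n\le\ell\le n\log n$, with $\delta=n^{-(1-\eta)(k-1)n}$ and $\epsilon=2^{-c\ell}$;*

*(b) $n\log n\le\ell\le n^{cn}$, with $\delta=n^{-cn}$ and $\epsilon=k^{-(1-\eta)\ell}$.*

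Sections 4 and 5 prove the two parts. In all the proofs we may assume that $\eta$ is small, and may lose a constant factor in it.

*Proof of Theorem 3.1.* The argument is a two-sided form of the discriminator lemma [9]. By (1),
$$f(L,x)\big(\langle w_L,\phi(x)\rangle-\tfrac12\big)\ge\tfrac12 .$$
Take expectations over the hard pair. For each of the finitely many relevant coordinates $j$, apply (3) with $u=\phi(x)_j$ and $v=(w_L)_j/W$. For the constant term, apply it with $u=v=1$. This gives
$$\tfrac12\le\delta W\,\mathbf E\|\phi(x)\|_1+\epsilon\,\mathbf E\|w_L\|_1+\tfrac12(\delta+\epsilon)\le\delta Ws+\epsilon Wt+\tfrac14 .$$
Hence $Ws\ge1/(8\delta)$ or $Wt\ge1/(8\epsilon)$. Using Theorem 3.2 with $\eta/2$, and halving its constant $c$, gives the stated bounds. ∎

Taking $\eta=1/2$ and $c\le1/2$, we obtain one statement for the whole range:
$$W(n)s(\ell)\ge n^{cn}\quad\text{or}\quad W(n)t(n)\ge2^{c\ell}\qquad(c^{-1}\log n\le\ell\le n^{cn}).\tag{6}$$
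This answers the question of Section 2.

**Corollary 3.3.** *Consider a separation with $W(n)=n^{O(1)}$. Let $\tau\ge t$ be nondecreasing, with $n\le\tau(n)\le2^{n^{cn/2}}$ for large $n$, where $c$ is as in (6). Then some canonical separation satisfies*
$$s_g(\ell)\le s(\ell)^{O(1)}\quad\text{and}\quad t_g(n)\le\tau(n)^{O(1)}$$
*for all large $\ell$ and $n$.*

*Proof.* Suppose $W(n)\le n^a$ for large $n$, with $a\ge0$, and put $g(n)=\lceil(a+2)c^{-1}\log\tau(n)\rceil$. The bound on $t_g$ follows from (2).

For large $n$, the length $g(n)$ lies in the range of (6), and $W(n)t(n)\le\tau(n)^{a+1}<2^{cg(n)}$. Therefore $s(g(n))\ge n^{cn-a}$. Given a large $\ell$, take the largest $n$ with $g(n)\le\ell$. Then $s(\ell)\ge n^{cn-a}$, while $s_g(\ell)\le n^{O(n)}$ by (2). ∎

The following are instances for separations with $W(n)=n^{O(1)}$.

| If | then | matched by the schedule |
|---|---|---|
| $s(\ell)=\ell^{O(1)}$ | $t(n)\ge2^{n^{\Omega(n)}}$ | $g(n)=n^n$ |
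| $s(\ell)=2^{O(\ell\log\ell)}$ | $t(n)\ge2^{\Omega(n)}$ | $g(n)=n$ |
| $t(n)=2^{O(n)}$ | $s(\ell)\ge2^{\Omega(\ell\log\ell)}$ | $g(n)=n$ |
| $t(n)=n^{O(1)}$ | $s(\ell)\ge2^{2^{\Omega(\ell)}}$ | $g(n)=\lceil\log 2n\rceil$ |

To obtain the rows, apply (6) with $\ell=\lfloor n^{\gamma n}\rfloor$, $\ell=\lfloor\gamma n\rfloor$, $n=\lfloor\gamma\ell\rfloor$ and $n=\lfloor2^{\gamma\ell}\rfloor$ respectively, for a small constant $\gamma>0$. The middle rows concern the universal regular kernel itself: the order of neither exponent can be lowered without raising the other.

**Remark 3.4.** By (2), the exponents $1-\eta$ in Theorem 3.1 cannot be replaced by a constant above 1. Also, the constant $c$ in part (a) must tend to zero with $\eta$.

To see the latter, fix $\theta<1/2$ and let $\ell\le\theta n$. Restrict a DFA to a random set of $\lceil(1-\theta)n\rceil$ states, rejecting any run that visits a state outside the set. A given run of length at most $\ell$ survives with probability at least $(1-2\theta)^{\ell+1}$. By a union bound, $O(\ell)(1-2\theta)^{-\ell}$ restrictions cover all accepted strings of length at most $\ell$. Using all languages of these smaller automata as features therefore gives
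$$W=1,\qquad s\le N(n)^{1-\theta+o(1)},\qquad t=O(\ell)(1-2\theta)^{-\ell}.$$

**Remark 3.5.** Theorem 3.2 also bounds the asymmetric communication complexity [16] of DFA membership. Suppose the holder of $x$ sends at most $a$ bits and the holder of $L$ at most $b$ bits. Each string meets at most $2^b$ rectangles of the protocol, and each language at most $2^a$. By (3), the output has correlation at most $2^b\delta+2^a\epsilon$ with $f$. So in range (b), either $\Omega(n\log n)$ bits about the automaton are sent, or nearly the whole string is.

## 4 Short strings

For Theorem 3.2(a) we construct $N(n)^{1-O(\eta)}$ automata whose pairwise correlations decay at a constant rate per letter. As in [8], the correlations are computed in the tensor square of the standard representation of a symmetric group. The norm estimate follows the expander-walk argument of Rozenman and Wigderson, presented in [19].

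Kassabov [12] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs form an expander family. Adding inverses and copies of the identity gives the following form. There are absolute constants $D$ and $\lambda<1$ such that every $S_p$ contains $\sigma_1,\dots,\sigma_D$ with
$$\Big\|\frac1D\sum_i\varrho(\sigma_i)-\Pi\Big\|\le\lambda\tag{7}$$
for every orthogonal representation $\varrho$. Here $\Pi$ is the projection onto the invariant vectors.

*Proof of Theorem 3.2(a).* Fix integers $e,j$ with $k^e\ge D/\eta$ and $\lambda^j\le\eta/4$. Treat the blocks in $\Sigma^e$ as letters. Call $D$ of them *mixing letters*, and the other $T=k^e-D$ *data letters*.

Let $p$ be the largest even integer at most $(k-1)n/k^e$. A $p$-state DFA over $\Sigma^e$ is simulated over $\Sigma$ by remembering the unfinished block. This takes $p(k^e-1)/(k-1)\le n$ states.

For $\pi=(\pi_1,\dots,\pi_T)\in S_p^T$, define a DFA on $\{1,\dots,p\}$ with initial state 1 and accepting states $1,\dots,p/2$. The $i$th mixing letter acts as $\sigma_i$, and the $i$th data letter as $\pi_i$. Let $L_\pi\in\mathcal R_n$ be the resulting language.

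Call $\pi,\pi'$ *far* if $\pi_i(q)\ne\pi'_i(q)$ for at least $\eta Tp$ pairs $(i,q)$. At most $2^{Tp}p^{\eta Tp}$ tuples fail to be far from a given one. Since $p!\ge(p/3)^p$ and $T\ge(1-\eta)k^e$, greedy selection gives a pairwise far family $\mathcal P$ with
$$|\mathcal P|\ge6^{-Tp}p^{(1-\eta)Tp}\ge n^{(1-3\eta)(k-1)n}$$
for large $n$. The random language is $L_\pi$, with $\pi$ uniform in $\mathcal P$.

The random string has $2r$ rounds, where $r=\lfloor\ell/(2e(j+1))\rfloor$. Each round consists of $j$ mixing letters followed by one data letter, all chosen uniformly and independently.

Let $V\subset\mathbb R^p$ be the space of vectors with coordinate sum zero. Let $\chi\in V$ be $+1$ on the accepting states and $-1$ elsewhere, and let $v_0$ be the projection onto $V$ of the first basis vector. If reading $x$ applies the permutation $\sigma$, then $f(L_\pi,x)=\langle\chi,\sigma v_0\rangle$. For distinct $\pi,\pi'\in\mathcal P$ it follows that
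$$\mathbf E_x f(L_\pi,x)f(L_{\pi'},x)=\big\langle\chi\otimes\chi,\ (UM)^{2r}(v_0\otimes v_0)\big\rangle,$$
where
$$M=\Big(\frac1D\sum_i\sigma_i\otimes\sigma_i\Big)^j,\qquad U=\frac1T\sum_i\pi_i\otimes\pi'_i$$
are contractions of $V\otimes V$. By (7), $\|M-\Pi\|\le\eta/4$.

Since $V$ is absolutely irreducible, the range of $\Pi$ is spanned by the unit vector $\omega=(p-1)^{-1/2}\sum_ib_i\otimes b_i$, where $(b_i)$ is an orthonormal basis of $V$. Let $\bar a\le(1-\eta)p$ be the average over $i$ of the number of points where $\pi_i$ and $\pi_i'$ agree. The trace of a permutation on $V$ is its number of fixed points minus one, so
$$\|\Pi U\Pi\|=|\langle\omega,U\omega\rangle|=\frac{|\bar a-1|}{p-1}\le1-\eta .$$
The identity $MUM=\Pi U\Pi+(M-\Pi)UM+\Pi U(M-\Pi)$ now gives $\|MUM\|\le1-\eta/2$. Consequently
$$|\mathbf E_x f(L_\pi,x)f(L_{\pi'},x)|\le p(1-\eta/2)^r\le2^{-3c\ell}.$$
The last step holds for small $c$, because $p\le n\le2^{c\ell}$ and $r=\Omega(\ell)$.

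It remains to verify (4), which we do as in the Johnson bound. Fix $u$, and let $\mathcal B$ be the set of $\pi\in\mathcal P$ with $|\mathbf E_x\,u(x)f(L_\pi,x)|>2^{-c\ell}$. With suitable signs, the Cauchy–Schwarz inequality gives
$$|\mathcal B|^2\,2^{-2c\ell}\le\mathbf E_x\Big(\sum_{\pi\in\mathcal B}\pm f(L_\pi,x)\Big)^2\le|\mathcal B|+|\mathcal B|^2\,2^{-3c\ell}.$$
As $1\le c\ell\le cn\log n$, we get $|\mathcal B|\le2^{2c\ell+1}\le n^{\eta n}$ for $c\le\eta/3$ and large $n$. Thus (4) holds with $\epsilon=2^{-c\ell}$ and $\delta=n^{-(1-4\eta)(k-1)n}$. ∎

## 5 Long strings

When $\ell$ is much larger than $n\log n$, the roles are reversed. The automaton stores data, and the string is a program that hashes the data with a random key. To reach the exponent $1-\eta$, almost every letter must carry key bits. This has to remain true when the string is exponentially longer than the data.

We first make an automaton act as a tape. It is known that $n$ states can store order $n\log n$ bits [11]. We also need to move between adjacent cells with a constant number of letters.

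A *tape* is a sequence $z$ of $b$ cells, each holding a vector in $\mathbb F_2^\beta$. A head starts on the first cell. A register takes values in $R=\{1,\dots,5\}\times\mathbb F_2\times\mathbb F_2$ and starts at $(1,0,0)$. Its last two components are the *flag* and the *output*. A *program* is a fixed sequence of instructions of three kinds:

- A *move* shifts the head one cell left or right, staying on the tape.
- An *update* applies a specified map $R\times\mathbb F_2\to R$ to the register and the first bit of the scanned cell.
- A *key instruction*, specified by $a\in\mathbb F_2^\beta$, adds $\text{flag}\cdot\langle a,\text{scanned cell}\rangle$ to the output.

**Lemma 5.1.** *There are an absolute constant $C_0$ and a constant $C_1=C_1(\beta,k)$ with the following property. Let $h$ be large, $p=4^{\beta h}$ and $b=ph$. Every program $P$ with $I$ instructions, of which $I'$ are key instructions, has an encoding $x_P\in\Sigma^*$ with*
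$$|x_P|\le C_0I+\beta I'/\log k.$$
*For at least half of the tapes $z$, there is a DFA $A_z$ with at most $C_1p$ states that accepts $x_P$ exactly when $P$ outputs 1 on $z$, for every $P$.*

*Proof.* Cut $z$ into *pages* $z_1,\dots,z_p$ of $h$ cells each. There are $\sqrt p$ possible pages. Call $z$ *good* if none occurs more than $2\sqrt p$ times. By Chernoff's bound, a uniform tape fails to be good with probability at most $\sqrt p\exp(-\sqrt p/3)\le1/2$.

For a good tape, choose tags $j_i\in\{1,\dots,2\sqrt p\}$ that make the pairs $(z_i,j_i)$ distinct. Represent the head at offset $o\in\{0,\dots,h-1\}$ of page $i$ by
$$(z_i\text{ rotated left by }o\text{ cells},\ j_i).$$
There are at most $2p$ such pairs, and the scanned cell is the first cell of the first component.

The pair need not determine $o$. However, the position of the head depends only on the program. The encoding can therefore use separate operation codes for moves within a page and moves across a page boundary. A move within a page rotates the first component. For a move across a boundary, the offset is known to be $0$ or $h-1$. The pair then determines $i$, and hence the next pair.

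The number of operation codes is an absolute constant, so we write them as blocks of an absolute constant length. The code for a key instruction is followed by $\lceil\beta/\log k\rceil$ letters that specify $a$. The automaton stores the pair, the register and the unfinished instruction, and accepts when the output is 1. Unused transitions are arbitrary. ∎

Next we need a fact about tensors. Call a random vector $X\in\mathbb F_2^a$ *$(\theta,\mu)$-evasive* if $\mathbf P\{X\in U\}\le\mu$ for every subspace $U$ of dimension at most $\theta a$. For products of uniform vectors, bounds of the following kind and their use in moment estimates appear in [5].

**Lemma 5.2.** *If $X$ is $(\theta,\mu)$-evasive, and $Y$ is independent of $X$ and $(\theta',\mu')$-evasive, then $X\otimes Y$ is $(\theta\theta',\mu+\mu')$-evasive.*

*Proof.* Let the ambient dimensions be $a$ and $a'$, and let $\dim U\le\theta\theta'aa'$. For a vector $\xi$, put $U_\xi=\{y:\xi\otimes y\in U\}$. Call $\xi$ *heavy* if $\dim U_\xi>\theta'a'$.

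If $\xi_1,\dots,\xi_r$ are heavy and linearly independent, then $U$ contains the direct sum of the spaces $\xi_i\otimes U_{\xi_i}$, so $r\le\theta a$. The heavy vectors thus span a space of dimension at most $\theta a$, and $X$ is heavy with probability at most $\mu$. If $X$ is not heavy, then $Y\in U_X$ with probability at most $\mu'$. ∎

The hash is built from the powering generator of [2]. For $m=2\cdot3^i$, identify $\mathbb F_2^m$ with the field $\mathbb F_2[X]/(X^m+X^{m/2}+1)$, and put
$$G_j(\xi,\zeta)=\langle\xi^j,\zeta\rangle\qquad(0\le j<2^m).$$
Healy and Viola [10] show that exponentiation in these fields, with an $m$-bit exponent, has constant-depth majority circuits of size polynomial in $m$. Each $G_j$ therefore has fan-in-two circuits of depth $O(\log m)$. By Barrington's theorem [3], there is an absolute constant $d\ge2$ such that each $G_j$ has a width-5 branching program of length at most $m^{d-1}$.

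Computing a new $G_j$ for each key bit would waste almost the whole string. We spread this cost over many key bits by tensoring with uniform vectors.

*Proof of Theorem 3.2(b).* The constants $\beta$ and $\rho_0$ below are chosen large in that order, depending only on $\eta$ and $k$. The constant $c$ is chosen last.

*Parameters.* Take the largest $h$ with $p=4^{\beta h}\le n/\max(C_1,\rho_0)$, and put $b=ph$. The automata $A_z$ have at most $n$ states. Moreover, $b=\Theta(n\log n)$ and $\rho:=\ell/b\ge\rho_0$.

Choose $m=2\cdot3^i$ with $2\log\rho\le m\le6\log\rho$. Since $\ell\le n^{cn}$, we have $(d+2)m\le b$ for small $c$. The tape then contains $B=\lfloor b/((d+2)m)\rfloor$ disjoint consecutive *segments* of $(d+2)m$ cells, and $b/(2d+4)\le Bm\le b$. Put
$$J=\Big\lfloor\frac{\ell\log k}{(1+\eta)\beta Bm^d}\Big\rfloor,\qquad\Delta=Jm^{d-1},\qquad\Lambda=B\beta m\Delta .$$
Then $J=\Theta(\rho/m^{d-1})$, with constants independent of $\rho_0$. So for large $\rho_0$,
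$$m\le J\le\rho\le2^{m/2},\qquad(1-2\eta)\,\ell\log k\le\Lambda\le\frac{\ell\log k}{1+\eta}.\tag{8}$$

*The hash.* In each segment, the first bits of the first $(d+1)m$ cells form vectors $\xi,\zeta,y_1,\dots,y_{d-1}\in\mathbb F_2^m$. The last $m$ cells form a vector $y\in\mathbb F_2^{\beta m}$. Define
$$G=(G_j(\xi,\zeta))_{0\le j<J},\qquad\Psi=G\otimes y_1\otimes\cdots\otimes y_{d-1}\in\mathbb F_2^\Delta .$$
Let $H(z)\in\mathbb F_2^\Lambda$ be the concatenation of the vectors $\Psi\otimes y$ over the $B$ segments.

For a key $\kappa\in\mathbb F_2^\Lambda$, the following program outputs $\langle\kappa,H(z)\rangle$. For each segment and each $j<J$:

1. Reset the first register component and run the branching program for $G_j$ in it. Each step needs $O(m)$ moves, so this takes $O(m^d)$ instructions.
2. For each of the $m^{d-1}$ coordinates of $\Psi$ that involve $G_j$, place that coordinate in the flag, using $O(m)$ instructions. Then sweep over $y$, using $m$ key instructions and $O(m)$ moves.

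The implied constants here are absolute. There are $\Lambda/\beta$ key instructions and $O(\Lambda/\beta)$ instructions in all. For large $\beta$, Lemma 5.1 and (8) show that the encoding $x_\kappa$ has length at most $(1+\eta)\Lambda/\log k\le\ell$.

Our pair consists of $x_\kappa$ for a uniform key and $L(A_z)$ for a uniform good tape.

*Vanishing sums.* Put $q=4\lceil\beta/\eta\rceil\Delta$, an even number. We claim that independent tapes $z^{(1)},\dots,z^{(q)}$, uniform among all tapes, satisfy
$$\mathbf P\Big\{\sum_iH(z^{(i)})=0\Big\}\le2^{-(1-(d+1)\eta)\Lambda}.\tag{9}$$

Consider one segment. If $U\subset\mathbb F_2^J$ has dimension at most $(1-\eta)J$, then Fourier expansion and averaging over $\zeta$ give
$$\mathbf P\{G\in U\}=\frac1{|U^\perp|}\sum_{a\in U^\perp}\mathbf P_\xi\Big\{\sum_ja_j\xi^j=0\Big\}\le2^{-\eta J}+J2^{-m}\le2\cdot2^{-\eta m}.$$
Each $y_i$ is $(1-\eta,2^{-\eta m})$-evasive. By Lemma 5.2, $\Psi$ is $(\theta,\mu)$-evasive with $\theta=1-d\eta$ and $\mu=(d+1)2^{-\eta m}$. For large $\rho_0$ we have $4\mu\le2^{-\eta m/2}$.

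Let $r$ be the rank of the $q$ samples $\Psi^{(i)}$. If $r\le\theta\Delta$, then at least $q/2$ samples lie in the span of their predecessors, and each of these spans has dimension at most $\theta\Delta$. Summing over the possible sets of such samples,
$$\mathbf P\{r\le\theta\Delta\}\le2^q\mu^{q/2}\le2^{-\eta mq/4}\le2^{-\beta m\Delta}.$$

Given the $\Psi^{(i)}$, the $\beta m$ columns of $\sum_i\Psi^{(i)}\otimes y^{(i)}$ are independent and uniform in their span. The sum therefore vanishes with probability
$$\mathbf E\,2^{-\beta mr}\le2^{-\theta\beta m\Delta}+2^{-\beta m\Delta}\le2^{-(1-(d+1)\eta)\beta m\Delta}.$$
The segments are independent, so (9) follows.

*Hardness.* We finish with a moment argument of the kind used by Raz [18] for two-source extractors. Fix $v$. Put $\tilde v(z)=v(L(A_z))$ for good $z$, and $\tilde v(z)=0$ otherwise. Let
$$Z(\kappa)=\mathbf E_z\,\tilde v(z)(-1)^{\langle\kappa,H(z)\rangle},$$
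where $z$ is uniform among all tapes. At least half of the tapes are good, so
$$|\mathbf E_L\,v(L)f(L,x_\kappa)|\le2|Z(\kappa)|.$$
Expanding the $q$th power and averaging over $\kappa$ gives, by (9),
$$\mathbf E_\kappa Z(\kappa)^q=\mathbf E\Big[\prod_i\tilde v(z^{(i)})\cdot\mathbf 1\Big\{\sum_iH(z^{(i)})=0\Big\}\Big]\le2^{-(1-(d+1)\eta)\Lambda}.$$
By Markov's inequality and (8),
$$\mathbf P_\kappa\big\{|Z(\kappa)|>2^{-\eta\Lambda/q}\big\}\le2^{-(1-(d+2)\eta)\Lambda}\le k^{-(1-(d+4)\eta)\ell}.$$
Finally, $\Lambda/q=\Omega(Bm)=\Omega(n\log n)$, so $2\cdot2^{-\eta\Lambda/q}\le n^{-cn}$ for small $c$. This is (5), with $(d+4)\eta$ in place of $\eta$. ∎

## 6 Unrestricted weights

The construction in [13] uses only the weights 0 and 1, but its definition of separability allows any real weights. Theorem 3.1 says nothing once $W$ is sufficiently large, and we have not removed this dependence in general. At the two ends of the trade-off, a counting argument does remove it.

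**Theorem 6.1.** *Let $\phi(x)$ and $w_L$ be arbitrary finitely supported real vectors such that $L=\{x:\langle w_L,\phi(x)\rangle>0\}$ for every regular $L$. Fix $0<\alpha<1$.*

*(a) If $s(\ell)=O(\ell^{1-\alpha})$, then $t(n)\ge2^{n^{\Omega(n)}}$.*

*(b) If $t(n)=O(n^{1-\alpha})$, then $s(\ell)\ge2^{2^{\Omega(\ell)}}$.*

*Proof.* Consider the matrix $f$ with rows indexed by the $X$ strings of length at most $\ell$, and columns by the $N=N(n)$ languages in $\mathcal R_n$. Suppose it carries a $(\delta,\epsilon)$-hard pair with $\delta,\epsilon\le1/2$.

Let $v$ be a row, and let $u$ indicate the strings that have this row. Then (3) reads $\mathbf Eu\le\delta\,\mathbf Eu+\epsilon$, so $\mathbf Eu\le2\epsilon$. There are thus at least $1/(2\epsilon)$ distinct rows, and likewise at least $1/(2\delta)$ distinct columns.

The $N$ hyperplanes together use at most $Nt$ coordinates. The support of $\phi(x)$ meets these coordinates in one of at most $(Nt+1)^s$ ways. Homogeneous halfspaces in $\mathbb R^s$ have VC dimension $s$, so by Sauer's lemma each way gives at most $(N+1)^s$ rows. The same count applies to the columns. Hence
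$$(4N^2t)^s\ge\frac1{2\epsilon},\qquad(4X^2s)^t\ge\frac1{2\delta}.$$

Now use Theorem 3.2 with $\eta=1/2$. For (a), take $\ell=\lfloor n^{cn}\rfloor$. The first inequality gives $\log t\ge\Omega(\ell^\alpha)-O(n\log n)$. For (b), take $n=\lfloor2^{c\ell}\rfloor$. The second gives $\log s\ge\Omega(n^\alpha)-O(\ell)$. ∎

By (2), both bounds are attained up to the constants in the top exponents, by schedules of the form $n^{\Theta(n)}$ and $\Theta(\log n)$ respectively.

## 7 Conclusion

With moderate weights, the structure of finite automata saves at most a polynomial over a construction that works for every countable concept class. This is a statement about explicit features and hyperplanes, and does not bound the time needed to evaluate a kernel implicitly.

Two questions remain. Does Theorem 3.1 hold without the factor $W$? And what is the exact curve relating the exponents $\log s/\log N(n)$ and $\log t/(\ell\log k)$? Remark 3.4 shows that it contains points that the canonical schedules miss.

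## References

[1] J. Alman and B. Li. Kronecker powers, orthogonal vectors, and the asymptotic spectrum. arXiv:2509.14489, 2025.

[2] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3, 1992.

[3] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.

[4] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3, 2002.

[5] A. Bhrushundi, P. Harsha, P. Hatami, S. Kopparty and M. Kumar. On multilinear forms: bias, correlation, and tensor rank. *RANDOM*, 2020.

[6] M. Domaratzki, D. Kisman and J. Shallit. On the number of distinct languages accepted by finite automata with $n$ states. *J. Autom. Lang. Comb.* 7, 2002.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

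[8] G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.* 46, 1993.

[10] A. Healy and E. Viola. Constant-depth circuits for arithmetic in finite fields of characteristic two. *STACS*, 2006.

[11] Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Appl. Math.* 74, 1997.

[12] M. Kassabov. Symmetric groups and expander graphs. *Invent. Math.* 170, 2007.

[13] L. Kontorovich. A universal kernel for learning regular languages. arXiv:0712.0840, 2007.

[14] L. Kontorovich, C. Cortes and M. Mohri. Learning linearly separable languages. *ALT*, 2006.

[15] L. Kontorovich and B. Nadler. Universal kernel-based learning with applications to regular languages. *JMLR* 10, 2009.

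[16] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. System Sci.* 57, 1998.

[17] P. Pudlák. A note on the use of determinant for proving lower bounds on the size of linear circuits. *Inform. Process. Lett.* 74, 2000.

[18] R. Raz. Extractors with weak random seeds. *STOC*, 2005.

[19] A. Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. *STOC*, 2017.

[20] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
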